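# EM ITERATION CAN DESTROY A CONSISTENT REDUCED FEATURE ESTIMATE OF NORMAL MIXTURE PARAMETERS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that $x_1,\dots,x_N$ are independent observations of an $n$-vector $X$ drawn from a mixture of $m\ge2$ normal classes. Write $\Theta=(\alpha_i,\mu_i,S_i)_{i\le m}$ for the proportions, means and non-central second moments. A reduced feature $Y=BX$ has density $p=\sum\alpha_ip_i$, and we put $r_i=p_i/p$. Taking the $\alpha_i$ and $p_i$ as known, Guseman, Peters and Swasdee [6] estimate the class moments with the weights $r_i(y_j)$, $y_j=Bx_j$. In normalized form their estimate $\Theta^0$ is obtained by putting $w_{ij}=\alpha_ir_i(y_j)$ in

$$\alpha_i'=\frac1N\sum_jw_{ij},\qquad \mu_i'=\frac{\sum_jw_{ij}x_j}{\sum_jw_{ij}},\qquad S_i'=\frac{\sum_jw_{ij}x_jx_j^T}{\sum_jw_{ij}}.\tag{1}$$

The unnormalized form is treated in the Remark ending Appendix A.

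They propose to refine $\Theta^0$ by the maximum likelihood iteration of [12]. We take that iteration in its standard form, the EM algorithm [4]. Thus $\Theta^{t+1}$ is given by (1) with

$$w_{ij}\ \propto\ \alpha_i^t\,\mathcal N\big(x_j;\mu_i^t,\,S_i^t-\mu_i^t\mu_i^{tT}\big),\qquad \sum_iw_{ij}=1.\tag{2}$$

We show that for sample sizes polynomially between $n$ and $n^2$ the refinement can turn a consistent estimate into an inconsistent one, and we find where the iterates go.

The setting is the most favorable one in [6]: a single feature loses nothing. Fix a univariate normal mixture $p$ with distinct components, and let

$$X=(Y,Z),\qquad Z\sim\mathcal N(0,I_{n-1})\text{ independent of }Y\text{ and the class},\qquad B=(1,0,\dots,0).\tag{3}$$

Any two classes with distinct means and a common covariance take this form after an affine change of variables. The posterior probability of class $i$ is $\eta_i(y)=\alpha_ir_i(y)$. With $h_i=E\{r_i(Y)^2\}$, Devijver's measure of separation [5] is $H=\sum\alpha_i^2h_i<1$.

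Define scores and cells by

$$g_i(y)=r_i(y)-\tfrac12h_i,\qquad C_i=\{y: g_i(y)>g_k(y)\text{ for all }k\ne i\}.\tag{4}$$

Let $\beta_i=P\{Y\in C_i\}$, and let $\Theta^\dagger$ consist of the $\beta_i$, $E\{X\mid Y\in C_i\}$ and $E\{XX^T\mid Y\in C_i\}$. We assume the following.

**(G)** Every $C_i$ is nonempty. The largest score is tied at only finitely many points, and at each of these exactly two scores tie, with different derivatives. The gap between the two largest scores is bounded away from zero as $|y|\to\infty$.

We measure error in the operator norm, and also by the criterion of [6] with the Frobenius norm:

$$d(\Theta',\Theta)=\max_i\big(|\alpha_i'-\alpha_i|+|\mu_i'-\mu_i|+\|S_i'-S_i\|\big),$$

$$\operatorname{err}^2(\Theta')=\sum_i\alpha_i^2\big(|\mu_i'-\mu_i|^2+\|S_i'-S_i\|_F^2\big).$$

**Theorem 1:** Assume (3) and (G), and fix $0<c<1/2$. Let $n\to\infty$ with $n^{1+c}\le N\le n^{2-c}$. With probability tending to one all the iterates are defined. Moreover, in probability,

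$$d(\Theta^0,\Theta)\to0,\qquad \sup_{t\ge1}d(\Theta^t,\Theta^\dagger)\to0,\tag{5a}$$

$$\frac N{n^2}\operatorname{err}^2(\Theta^0)\to H,\qquad \sup_{t\ge1}\Big|\frac N{n^2}\operatorname{err}^2(\Theta^t)-\sum_i\frac{\alpha_i^2}{\beta_i}\Big|\to0.\tag{5b}$$

Section 3 shows that for two classes (G) always holds and $d(\Theta^\dagger,\Theta)$ is a positive number independent of $n$. The exponent 2 cannot be raised:

**Theorem 2:** Assume (3), fix $c>0$, and let $n\to\infty$ with $N\ge n^{2+c}$. Then $d(\Theta^t,\Theta)\to0$ in probability for each fixed $t$.

Appendix A contains the proof of Theorem 1, and Appendix B that of Theorem 2.

## 2. APPLICATIONS

Under the hypotheses of Theorem 1 the first stage of the procedure in [6] is better than anything the second stage produces. By Cauchy-Schwarz, $\sum\alpha_i^2/\beta_i\ge1$, so the refinement multiplies $\operatorname{err}^2$ by at least $1/H-o(1)$. For two classes it also destroys consistency. Both conclusions are uniform in $t\ge1$, so no stopping rule that takes a step avoids them.

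Starting at the truth does not help. In model (3), one EM step from $\Theta$ gives exactly $\Theta^0$. Hence, for two classes in this range of $N$, *EM started at the true parameter of a correctly specified model is inconsistent from its second step on*, although its first step is consistent.

This contrasts with the known local theory. The iteration is locally contractive near the consistent root when $n$ is fixed [12]. Guarantees from a good start in growing dimension are available for two classes with known spherical covariance [1] or with a common unknown covariance [2], [3]. These need only about $n$ observations, up to logarithms. Theorem 1 rules out such a guarantee when each class has its own fitted covariance. The quadratic barrier conjectured in [3] concerns finding a good start, and the failures in [8] come from bad local maxima of the population likelihood. Neither is involved here.

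The closest earlier work that we know is that of Silva-Sánchez and Lederman [13] and Lederman et al. [9]. They show that an observation's influence on its own centroid makes almost every partition a fixed point of Lloyd's algorithm, when the noise is large and the dimension far exceeds the sample size. Moves that free stalled EM fits are studied in [7]. Self-influence is also the mechanism here, but it acts through the covariances, with $N\gg n$, and it drives the iteration away from a correct start. The partition that results depends on the data through every step, and controlling that dependence is most of the proof.

Removing one observation from an iterative algorithm is a familiar device [10], and prescribing its history comes from the cavity method [11]. We let the prescribed history be complex, so that Schwarz's lemma converts crude bounds into stability.

In three of the four blocked Kauth runs in Figure 2 of [6], refinement raised the reported error from 117.92 to 138.33. The direction agrees with (5b), although those runs, with eight features and $n=16$, are outside our hypotheses. We do not treat several features, estimated $p_i$, or the window $N=n^{2+o(1)}$.

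## 3. RESULTS FOR TWO CLASSES

For $m=2$ a direct computation gives

$$g_1-g_2=\frac{\eta_1-\tau}{\alpha_1\alpha_2},\qquad \tau=\frac12\int\eta_1\,(p_1+p_2)\,dy.$$

The number $\tau$ lies strictly between the infimum and supremum of $\eta_1$. Also $\log(\eta_1/\eta_2)$ is a nonconstant polynomial of degree at most two. So $\eta_1=\tau$ has one or two roots, all simple, and $\eta_1$ tends to 0 or 1 at each end of the line. This proves (G).

Next let $m$ be arbitrary, assume (G), and suppose that some $C_i$ has at most two boundary points, as it does when $m=2$. There is a polynomial $Q$ of degree at most two that is positive on $C_i$ and negative off its closure. Since $0<\eta_i<1$,

$$E\{(1_{C_i}(Y)-\eta_i(Y))\,Q(Y)\}>0.$$

Thus $\Theta^\dagger$ and $\Theta$ differ in the proportion of class $i$ or in one of its first two moments of $Y$. All entries involving $Z$ agree, so $d(\Theta^\dagger,\Theta)$ is positive and independent of $n$.

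In the first example below, $\alpha_1=1/2$ and the reduced classes are $\mathcal N(\pm\frac12,1)$, so $C_1=(0,\infty)$. In the second, $p_1=\mathcal N(1,1)$ and $p_2=\mathcal N(0,1)$, and we let $\alpha_1\downarrow0$ after $n\to\infty$. Then $h_1\to e$, $h_2\to1$, and the endpoint of $C_1$ tends to $\frac12+\log\frac{1+e}2$. An arbitrarily rare class is reported as 13 percent of the population.

| Example | Parameter | Proportion | Mean of $Y$ | Variance of $Y$ |
|---|---|---|---|---|
| 1 | $\Theta$ | 0.500 | 0.500 | 1.000 |
| 1 | $\Theta^\dagger$ | 0.500 | 0.896 | 0.448 |
| 2 | $\Theta$ | $\to0$ | 1.000 | 1.000 |
| 2 | $\Theta^\dagger$ | 0.131 | 1.622 | 0.186 |

Figure 1. True And Limiting Values For Class 1

## APPENDIX A

## PROOF OF THEOREM 1

Put $\gamma=n^2/N\ge n^c$ and $\theta=n/N\le n^{-c}$. We show that the first step rounds nearly all weights to 0 or 1, and that the number of undecided observations then falls by a factor of about $\gamma$ per step. Once at most $n/\sqrt\gamma$ remain, nothing they do can dislodge the others.

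Constants depend only on $c$ and $p$. We write $U\prec V$ if, for each $\epsilon>0$, $|U|\le N^\epsilon V$ with probability tending to one, simultaneously over the indices and parameters involved. The symbol $o_*$ denotes a quantity of modulus at most $n^{-\delta}$ in the same sense, for a constant $\delta>0$ that may vary between occurrences. Transposes of complex matrices are not conjugated.

### A.1. Matrix form

Let $\xi_j=(1,y_j,z_j)$, $\psi_j=\xi_j\xi_j^T-I$ and $G(w)=N^{-1}\sum_jw_j\xi_j\xi_j^T$. For a symmetric matrix $G$, let $b$ be its upper left entry, let $M=G/b$, and set

$$\Lambda(G,\xi)=\log b-\tfrac12\log\det M-\tfrac12\xi^T(M^{-1}-I)\xi.$$

If $M=\begin{pmatrix}1&\mu^T\\ \mu&S\end{pmatrix}$, this is $\log[b\,\mathcal N(x;\mu,S-\mu\mu^T)]$ plus a function of $x$ alone. The iteration is therefore

$$w^0_{ij}=\eta_i(y_j),\qquad G_i^t=G(w_i^t),\qquad \ell_{ij}^{t+1}=\Lambda(G_i^t,\xi_j),\qquad w_{ij}^{t+1}=\frac{\exp\ell_{ij}^{t+1}}{\sum_k\exp\ell_{kj}^{t+1}},$$

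and the $G_i^t$ encode $\Theta^t$. We call the $\ell_{ij}^t$ the *logits* of observation $j$. Its *lead* is the largest logit minus the second largest.

With $\varphi(M)=\log\det M+\operatorname{tr}(M^{-1}-I)$ and $q=\xi^TG^{-1}\xi$, we have

$$\Lambda=\log b-\tfrac12\varphi(M)-\tfrac12\operatorname{tr}[(M^{-1}-I)(\xi\xi^T-I)],\tag{A1}$$

$$\Lambda=\tfrac{n+3}2\log b-\tfrac12\log\det G-\tfrac12bq+\tfrac12\xi^T\xi.\tag{A2}$$

Let $v$ be one of the functions $\eta_i$ or $1_{C_i}$, and put

$$b_v=Ev(Y),\qquad M_v=E\{v(Y)\xi\xi^T\}/b_v,\qquad \kappa_v=E\{v(Y)^2\}/b_v^2.$$

Thus $(b_v,\kappa_v)$ is $(\alpha_i,h_i)$ or $(\beta_i,1/\beta_i)$. The matrix $M_v$ is the direct sum of a fixed positive definite $2\times2$ matrix and $I_{n-1}$. The function $\Lambda$ extends holomorphically to a complex neighborhood of $(b_v,M_v)$ of fixed radius in operator norm.

Let $\hat b_v,\hat M_v$ correspond to the weights $v(y_j)$. The following estimates are proved in Appendix B.

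$$\max_j|y_j|\le\log N\ \text{ with probability tending to one},\qquad |z_j|^2-n\prec\sqrt n.\tag{A3}$$

$$\hat b_v-b_v\prec N^{-1/2},\qquad\|\hat M_v-M_v\|\prec\sqrt\theta,\qquad\|\hat M_v-M_v\|_F^2=\gamma(\kappa_v+o_*).\tag{A4}$$

$$\Big\|\sum_{j\in D}\xi_j\xi_j^T\Big\|\prec n+|D|\quad\text{for all sets }D.\tag{A5}$$

$$\Big\|\sum_ju_j\psi_j\Big\|_F\prec(n+\sqrt N)\,|u|\quad\text{for all }u\in\mathbb C^N.\tag{A6}$$

### A.2. Perturbations

Call a complex symmetric $G$ *$v$-regular* if

$$b=b_v+o_*,\qquad\|M-M_v\|=o_*,\qquad\|M-\hat M_v\|_F=o_*\sqrt\gamma.$$

In what follows, boundedly many of the $y_j$ may be replaced by complex numbers of modulus at most $2\log N$.

**Lemma 1:** Suppose that boundedly many weights have modulus at most $o_*/\theta$, and that only these observations have their $y_j$ replaced. Suppose that the remaining weights are bounded, and that all but $o_*N$ of them are within $N^{-10}$ of $v(y_j)$. Then $G(w)$ is $v$-regular.

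**Proof:** Compare with the weights $v(y_j)$, noting that $b(M-I)=N^{-1}\sum w_j\psi_j$. Each observation of the first kind changes $G$ and $b(M-I)$ by $o_*$ in Frobenius norm. The other changes alter $G$ by $o_*$ in operator norm, by (A5). They alter $b(M-I)$ by at most $o_*n/\sqrt N=o_*\sqrt\gamma$ in Frobenius norm, by (A6). Now use (A4). QED.

**Lemma 2:** Let $G$ be $v$-regular and let $\xi$ be one of the $\xi_l$.

(i) $\varphi(M)=\gamma(\kappa_v/2+o_*)$ and $\|M^{-1}-I\|_F=O(\sqrt\gamma)$.

(ii) For $|u|\le3$, adding $u\xi\xi^T/N$ to $G$ changes $\Lambda(G,\xi)$ by $\gamma\,(u/(2b_v)+o_*)$.

(iii) Let $\Xi$ have columns $\xi_j$, $j\in D$, with $\xi^TG^{-1}\xi_j\prec\sqrt n$. Suppose that $|u_j|\le\lambda$ and $\lambda\|\Xi\|^2=o_*N$. Adding $N^{-1}\sum_Du_j\xi_j\xi_j^T$ to $G$ changes $\Lambda(G,\xi)$ by an amount $\prec\theta\lambda|D|$.

(iv) Changing every weight by at most $N^{-10}$ changes $\Lambda(G,\xi)$ by $o(1)$.

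**Proof:** (i) Let $A=M_v^{-1/2}(M-M_v)M_v^{-1/2}$. Since $M_v-I$ has rank at most two, $\|A-(M-M_v)\|_F=O(1)$ and

$$\varphi(M)=\operatorname{tr}[\log(I+A)+(I+A)^{-1}-I]+O(1)=\tfrac12\operatorname{tr}A^2+O(1+\|A\|\,\|A\|_F^2).$$

Regularity and (A4) give both claims.

(ii) By regularity and (A3), $bq=n(1+o_*)$. The first two terms of (A2) change by $O(\theta)$. The new values of $b$ and $q$ are $b+u/N$ and $q/(1+uq/N)$. Hence $-bq/2$ changes by

$$\frac u{2N}\cdot\frac{bq^2-q}{1+uq/N}=\gamma\Big(\frac u{2b_v}+o_*\Big).$$

(iii) The entry $b$ changes by at most $\lambda|D|/N$, which contributes $O(\theta\lambda|D|)$ to (A2). The added matrix has trace norm $O(\theta\lambda|D|)$, and the change in $\log\det G$ is at most of the same order. Put $V=\operatorname{diag}(u_j)/N$ and $\omega=\Xi^TG^{-1}\xi$. By the Woodbury identity, $q$ changes by

$$-\omega^T(I+V\Xi^TG^{-1}\Xi)^{-1}V\omega.$$

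This has modulus at most $2\lambda|\omega|^2/N\prec\theta\lambda|D|$.

(iv) The matrix changes by $O(nN^{-10})$ in norm, and (A2) has Lipschitz constant $O(n)$. QED.

**Lemma 3:** If $G$ is $v$-regular and is a function of the data other than $z_l$, then

$$\Lambda(G,\xi_l)=-\gamma(\kappa_v/4+o_*),\qquad \xi_l^TG^{-1}\xi_j\prec\sqrt n\quad(j\ne l).$$

This holds simultaneously for $N^{O(1)}$ families of such matrices, each depending on boundedly many parameters in a polydisc of radius at most $N$, with Lipschitz constant $N^{O(1)}$.

**Proof:** Condition on the other data. By the tail bounds (B1), the last term of (A1) is $\prec\|M^{-1}-I\|_F$, and $\xi_l^TG^{-1}\xi_j\prec|G^{-1}\xi_j|$. These two bounds do not require regularity, and their failure probabilities are smaller than any power of $1/N$. They therefore hold at all points of a polynomially fine net at which $G^{-1}$ is defined. Now apply Lemma 2(i) and the Lipschitz bound. QED.

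### A.3. Auxiliary iterations

Let $J$ be a set of boundedly many observations. For $l\in J$, replace $y_l$ by a complex parameter of modulus at most $2\log N$, and prescribe complex weights $w^s_{il}=u^s_{il}$ at each time $s$. The other weights evolve as before. We mark the resulting quantities by $[J,u]$ and suppress the replaced $y_l$. They are defined, and holomorphic in the parameters, as long as the matrices stay in the domain of $\Lambda$ and no denominator vanishes.

Three properties are immediate.

* The iteration $[J,u]$ does not involve the observed $y_l$, $l\in J$.
* If all the weights $u_l$ prescribed for $l$ are zero, then it involves neither $z_l$ nor the replaced $y_l$.
* Adding $j$ to $J$, with its observed $y_j$ and the weights it would have received anyway, changes nothing. In particular, the actual iteration is $[J,u]$ for some $u$ with $|u|_\infty\le1$.

Whenever we apply Lemma 3 below, the earlier matrices are regular and the earlier logits are within $o(1)$ of real numbers. Each of the boundedly many steps then has derivatives $N^{O(1)}$, which gives the required Lipschitz bound.

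Put $a=c^2/40$, $L=\log^2N$, and

$$R_0=R_1=n^{-a}/\theta,\qquad R_{t+1}=R_t/(n^a\gamma)\quad(t\ge1).$$

Let $T$ be the first $t\ge1$ with $R_t<\gamma^{1/4}$. Then $T\le2+1/c$, and $R_t\ge n^{c/4}$ for $t<T$. Also

$$n^{a(T+1)}\le\gamma^{1/16},\qquad \theta N\gamma^{-t}=n^{at}R_t\quad(t\ge1).\tag{A7}$$

For $1\le t\le T$, let $A_t=L+3/R_t$. Since $1/R_t\le n^a\gamma^{3/4}$, we have $A_t=o(\gamma)$. Let $D_t$ be the set of observations whose lead at time $t$, in the actual iteration, is at most $A_t$. For class $i$, regularity will refer to $v=\eta_i$ at time 0 and to $v=1_{C_i}$ afterwards.

**Lemma 4:** With probability tending to one, the following hold for $0\le t<T$.

$(a_t)$ If $|J|\le T+1-t$ and $|u|_\infty\le R_t$, then $G_i^t[J,u]$ is defined and regular. If also $l\in J$ and $|u_l|_\infty\le3$, then

$$\Lambda(G_i^t[J,u],\xi_l)=\frac\gamma2\Big(\frac{u_{il}^t}{b_v}-\frac{\kappa_v}2+o_*\Big).\tag{A8}$$

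$(b_t)$ If $|J|\le T-t$, $|u|_\infty\le R_t$ and $j\notin J$, then

$$|\ell_{ij}^{t+1}[J,u]-\ell_{ij}^{t+1}|\le n^{-a/2}(1+|u|_\infty)/R_{t+1}.$$

$(c_t)$ $|D_{t+1}|\le n^aA_{t+1}N\gamma^{-t-1}$.

By (A7), statement $(c_{t-1})$ implies

$$\theta|D_t|\le\gamma^{1/16}(LR_t+3).\tag{A9}$$

**Proof:** We use induction on $t$.

*Step 1: $(a_0)$ and $(b_0)$.* Regularity follows from Lemma 1. To obtain (A8), apply Lemma 3 with $u_l$ set to zero, and then restore $u_l$ by Lemma 2(ii).

For $(b_0)$, the matrix $G=G_i^0[J,0]$ involves no $z_l$ with $l\in J$. So $\xi_j^TG^{-1}\xi_l\prec\sqrt n$ by Lemma 3. Lemma 2(iii) with $D=J$ gives

$$\ell^1_{ij}[J,u]-\ell^1_{ij}[J,0]\prec\theta|u|_\infty=n^{-a}|u|_\infty/R_1.$$

Apply this both to $u$ and to the parameters that reproduce the actual iteration.

*Step 2: consequences of $(a_0),\dots,(a_t)$.* Taking $J=\{l\}$ with the actual weights gives

$$\ell^1_{il}=\frac\gamma2\big(g_i(y_l)+o_*\big),\qquad \ell^{s+1}_{il}=\frac\gamma{2\beta_i}\Big(w^s_{il}-\frac12\Big)+o_*\gamma\quad(1\le s\le t).\tag{A10}$$

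Fix $0<\delta_0<c/2$ smaller than the exponent in the first $o_*$. Let $U$ be the set of $l$ for which the two largest scores at $y_l$ differ by at most $n^{-\delta_0}$. By (G), $E|U|=O(Nn^{-\delta_0})$, so $|U|=o_*N$.

If $l\notin U$ and $y_l\in C_i$, then class $i$ leads by more than $L$ at time 1. By the second formula in (A10), a weight $1-o(1)$ produces a lead of at least $\gamma/3$ for the same class at the next step. Hence:

(A11) At times $1,\dots,t+1$, each $l\notin U$ has a lead greater than $L$ in favor of the cell containing $y_l$.

*Step 3: $(a_0),\dots,(a_t)$ imply $(c_t)$.* Fix $l$, and write

$$F_i^s(u^0,\dots,u^s,y)=\Lambda\big(G_i^s[\{l\},u],(1,y,z_l)\big).$$

Let $\Omega_l$ be the event that, for $s\le t$, these functions are defined and holomorphic on $|u|_\infty\le3$, $|y|\le2\log N$, and satisfy (A8) with the exponents already obtained. This event does not involve the observed $y_l$. Condition on all the other data and suppose that $\Omega_l$ holds.

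As functions of $y=y_l\in[-\log N,\log N]$, the actual weights of $l$ are generated by $w^0=\eta(y)$ and $\ell^{s+1}=F^s(w^0,\dots,w^s,y)$. At these arguments, Cauchy's estimate shows that the first partial derivatives of $F_i^s$ agree with those of the main term in (A8), up to $o(\gamma)$. In particular, $\ell^s$ and $w^s$ have $y$-derivatives $O(\gamma^s)$ on fixed bounded intervals.

Around each tie point in (G), choose a small fixed interval on which the two tying scores exceed the others by a constant and their difference has derivative bounded away from zero. Outside these intervals the lead is at least a constant times $\gamma$ at all times $1,\dots,t+1$, by (A10).

Let $I_1$ be one of the intervals, with tying classes $i,k$, and put $\Delta_s=\ell_i^s-\ell_k^s$. On $I_1$ every other logit stays below $\max(\ell_i^s,\ell_k^s)$ by a constant times $\gamma$. This is clear for $s=1$. If it holds at time $s$, then $\max(w_i^s,w_k^s)\ge\frac12-o(1)$. By (A10), the larger of the next two logits is then at least $-o(\gamma)$, while all others are at most $-\gamma/4+o(\gamma)$.

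The other weights and their derivatives are therefore exponentially small in $\gamma$. Up to such errors, $w_i^s=1-w_k^s=1/(1+e^{-\Delta_s})$. With $K=1/(2\beta_i)+1/(2\beta_k)$, formula (A8) and the chain rule give, for $1\le s\le t$,

$$\Delta_{s+1}=K\gamma\,(w_i^s-\tfrac12)+o(\gamma),\qquad \Delta_{s+1}'=K\gamma\,(w_i^s)'+o(\gamma^{s+1}).\tag{A12}$$

Define $I_{s+1}=\{y\in I_s:|\Delta_s(y)|\le1\}$. We claim that $I_s$ is empty or is an interval on which $|\Delta_s'|\ge c_s\gamma^s$, for a constant $c_s>0$. For $s=1$ this follows from $\Delta_1'=\frac\gamma2(g_i'-g_k'+o(1))$. If it holds for $s$, then $\Delta_s$ is monotone on $I_s$, so $I_{s+1}$ is an interval or empty. On $I_{s+1}$, $|(w_i^s)'|$ is at least a constant times $\gamma^s$, and (A12) gives the claim for $s+1$.

By (A12), once $|\Delta_s|>1$, all later leads up to time $t+1$ are at least a constant times $\gamma$. Since $A_{t+1}=o(\gamma)$, the $y\in I_1$ for which $l\in D_{t+1}$ lie in

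$$\{y\in I_{t+1}:|\Delta_{t+1}(y)|\le A_{t+1}\}.$$

This set has length $O(A_{t+1}\gamma^{-t-1})$. The density $p$ is bounded, so

$$P\{\Omega_l,\ |y_l|\le\log N,\ l\in D_{t+1}\}=O(A_{t+1}\gamma^{-t-1}).$$

All the $\Omega_l$ hold together with probability tending to one. Summing over $l$ and applying Markov's inequality proves $(c_t)$.

*Step 4: the statements for times before $t\ge1$ imply $(a_t)$.* Let $|J|\le T+1-t$ and $|u|_\infty\le R_t$. By $(b_0),\dots,(b_{t-1})$, the logits of each $j\notin J$ at times $1,\dots,t$ are within $2n^{-a/2}$ of their actual values. Each weight is therefore defined, and has modulus at most twice its actual value. By (A11), the weights outside $U\cup J$ are within $N^{-10}$ of $1_{C_i}(y_j)$. Lemma 1 gives regularity.

Now let $l\in J$ and $|u_l|_\infty\le3$. Let $\tilde u$ be $u$ with $u_l$ set to zero. Lemma 3 applies to $\tilde G=G_i^t[J,\tilde u]$. For $j\notin J$, the function

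$$\zeta\mapsto w_{ij}^t[J,\tilde u+\zeta(u-\tilde u)]$$

is holomorphic and bounded by 2 on $|\zeta|\le R_t/3$. By Schwarz's lemma its values at 0 and 1 differ by at most $12/R_t$. If $j\notin D_t$ they differ by at most $4me^{-L}\le N^{-10}$.

Pass from $\tilde G$ to $G_i^t[J,u]$ in three moves, through matrices that are regular by Lemma 1.

1. Change the weights in $D_t\setminus J$. By Lemma 2(iii), (A5) and (A9), the change in $\Lambda(\cdot,\xi_l)$ is $\prec\theta|D_t|/R_t\prec\gamma^{1/16}$.
2. Change the remaining weights outside $J$. By Lemma 2(iv), the change is $o(1)$.
3. Restore the weight $u_{il}^t$, using Lemma 2(ii).

Together with Lemma 3, these give (A8).

*Step 5: $(b_t)$ for $t\ge1$.* Let $|J|\le T-t$, $|u|_\infty\le R_t$ and $j\notin J$. The weights of $j$ up to time $t$ are bounded by 2, as in Step 4. Add $j$ to $J$ and apply (A8). This shows that $\ell_{ij}^{t+1}[J,u]=O(\gamma)$ throughout the polydisc. By Schwarz's lemma,

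$$\ell_{ij}^{t+1}[J,u]-\ell_{ij}^{t+1}[J,0]=O(\gamma|u|_\infty/R_t)=O(n^{-a}|u|_\infty/R_{t+1}).$$

Apply this both to $u$ and to the parameters that reproduce the actual iteration. QED.

### A.4. All later iterations

Put $D=D_T$. Since $R_T<\gamma^{1/4}$, (A9) gives $\theta|D|\le\sqrt\gamma$, that is, $|D|\le n/\sqrt\gamma$. For $j\notin D$, let $i(j)$ be the leading class at time $T$. Let $W$ be the set of all arrays $w$ in which the weights of each observation form a probability vector and

$$w_{i(j)j}\ge1-me^{-L}\qquad\text{for all }j\notin D.$$

The weights in $D$ are otherwise unrestricted. Clearly $w^T\in W$. By (A11) and Lemma 1, $G(w_i)$ is $1_{C_i}$-regular, uniformly over $w\in W$. We show that the iteration maps $W$ into itself.

Fix $l\notin D$ and consider the real iteration $[\{l\},0]$. By $(b_{T-1})$, its logits at time $T$ are within $1/R_T$ of the actual ones. Thus every $j\notin D\cup\{l\}$ still has a lead greater than $L$ in favor of $i(j)$. The matrix $\tilde G=G_i^T[\{l\},0]$ is therefore regular. It does not involve $z_l$, so Lemma 3 applies.

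For any $w\in W$, pass from $\tilde G$ to $G(w_i)$ by the three moves of Step 4, now with $\lambda=1$. The first move is allowed because $\|\Xi\|^2\prec n$, and its effect is $\prec\theta|D|\le\sqrt\gamma$. The random estimates used do not involve $w$. Hence, simultaneously for all $w\in W$ and $l\notin D$,

$$\Lambda(G(w_i),\xi_l)=\frac\gamma{2\beta_i}\Big(w_{il}-\frac12\Big)+o_*\gamma.$$

At the next step, class $i(l)$ leads by at least $\gamma/3>L$. This proves that $W$ is invariant.

It follows that $G_i^t$ is $1_{C_i}$-regular, uniformly over all $t\ge1$. These real matrices are positive definite, so all the iterates are defined. The pair $(b_v,M_v)$ encodes class $i$ of $\Theta$ when $v=\eta_i$, and class $i$ of $\Theta^\dagger$ when $v=1_{C_i}$. This proves (5a).

Finally, $\|M_{1_{C_i}}-M_{\eta_i}\|_F=O(1)$, so regularity and (A4) give

$$2|\mu_i^t-\mu_i|^2+\|S_i^t-S_i\|_F^2=\begin{cases}\gamma(h_i+o_*),&t=0,\\ \gamma(1/\beta_i+o_*),&t\ge1.\end{cases}$$

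Since $|\mu_i^t-\mu_i|=O(1)$, multiplying by $\alpha_i^2$ and summing proves (5b). QED.

**Remark:** Theorem 1 also holds for the unnormalized estimate of [6], which keeps the known $\alpha_i$ and uses $N\alpha_i$ as the denominator for the moments in (1). This amounts to resetting the upper left entry of $G_i^0$ to $\alpha_i$. Make the same reset in every auxiliary iteration. The entry changes by an amount $\prec N^{-1/2}$, so $M$ changes by an amount $\prec\sqrt\theta$ in Frobenius norm, and regularity is preserved. In Step 1, each change of weights is now accompanied by a multiple of $e_0e_0^T$ with a coefficient of the same order, where $e_0=(1,0,\dots,0)^T$. Since $\xi^TG^{-1}e_0=O(\sqrt n)$, the proof of Lemma 2(iii) covers $e_0$ as one more column. The rest is unchanged.

## APPENDIX B

## STANDARD ESTIMATES AND PROOF OF THEOREM 2

We use the following published facts, in which $c'>0$ and $C$ are constants. The first three are in [15], and the last is the matrix Chernoff inequality [14].

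**(B1)** For standard normal $z$, a fixed matrix $A$, a fixed vector $u$ and $x\ge1$, each of the events $|z^TAz-\operatorname{tr}A|>x\|A\|_F$ and $|u^Tz|>x|u|$ has probability at most $Ce^{-c'x}$. Complex coefficients are handled by taking real and imaginary parts.

**(B2)** A $k\times n$ standard normal matrix has norm at most $\sqrt k+\sqrt n+x$, except with probability $2e^{-c'x^2}$.

**(B3)** For $N\ge n$ independent copies of an $(n+1)$-vector with bounded subgaussian norm, the sample second moment matrix has expected error $O(\sqrt{n/N})$ in operator norm.

**(B4)** Let $V$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. For $0<\epsilon<1/2$, we have $\|V\|\le C(\|EV\|+R\log(k/\epsilon))$, except with probability $\epsilon$.

Estimate (A3) follows from (B1) and the normal tails of $Y$. Estimate (A5) follows from (A3) and (B2), with a union bound over the at most $N^k$ sets of each size $k$.

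Splitting off the first two coordinates shows that, for every symmetric $A$,

$$E\{\operatorname{tr}(A\psi_j)^2\}\le C\|A\|_F^2.\tag{B5}$$

Regard the $\psi_j$ as vectors. Their squared lengths are $\prec n^2$, and their second moment operator is bounded, by (B5). After truncation, (B4) gives $\|\sum_j\psi_j\otimes\psi_j\|\prec N+n^2$. This is (A6), and it holds for all $N\ge n$.

The first two parts of (A4) follow from Chebyshev's inequality and (B3). For the third, write

$$\hat M_v-M_v=\frac1{N\hat b_v}\sum_jV_j,\qquad V_j=v(y_j)(\xi_j\xi_j^T-M_v).$$

The $V_j$ are independent and centered. By (A3) and Chebyshev's inequality, $\sum\|V_j\|_F^2=Nn^2(Ev^2+o_*)$. By (B5) and $\|M_v-I\|_F=O(1)$, we have $E\{\operatorname{tr}(V_1V_2)^2\}=O(n^2)$. The sum of the cross terms thus has second moment $O(N^2n^2)$, and is $\prec Nn$. This proves (A4).

**Proof of Theorem 2:** Now $\sqrt\gamma\le N^{-c/(4+2c)}$. Put

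$$\epsilon_t=\max_i\big(|b_i^t-\alpha_i|+\|M_i^t-M_{\eta_i}\|_F\big).$$

Since $E\|\sum V_j\|_F^2=O(Nn^2)$, we have $\epsilon_0\prec\sqrt\gamma$. Suppose that $\epsilon_t\prec\sqrt\gamma$.

The gradient $M^{-1}-M^{-2}$ of $\varphi$ has bounded Frobenius norm in a fixed small Frobenius ball about $M_{\eta_i}$. By (A1), $\ell_{ij}^{t+1}$ therefore differs from its value at the true parameter by $O(\epsilon_t)+\operatorname{tr}(A_i\psi_j)$, where $\|A_i\|_F=O(\epsilon_t)$.

The true parameter produces the weights $w^0$, and the map from real logits to weights is Lipschitz. The adjoint form of (A6) gives $|w_i^{t+1}-w_i^0|\prec\sqrt N\,\epsilon_t$. By Cauchy-Schwarz and (A6), both $b$ and $b(M-I)$ then differ from their values at time 0 by amounts $\prec\epsilon_t$, the latter in Frobenius norm. Since $\|M_i^0-I\|_F=O(1)$, it follows that $\epsilon_{t+1}\prec\sqrt\gamma$. QED.
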